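# Approximation Schemes for Schrödinger Bridges on Trees and Graphs of Bounded Treewidth

Claude

*Autonomous unpublished manuscript*

## Abstract

A tree-structured Schrödinger bridge has prescribed marginals at some vertices of a tree, while the other vertices may carry any law on $\mathbb R^d$. Without regularisation the problem is NP-hard even for stars, where it is the Wasserstein barycentre problem. For general trees, solvers with running-time guarantees discretise the unobserved vertices, at a cost exponential in $d$. We show that these vertices can be eliminated with arbitrarily small loss. On every weighted graph of bounded treewidth, the quadratic cost induced on the observed vertices is dominated by a random cost of bounded treewidth whose mean is at most $1+\delta$ times larger. The new treewidth does not depend on the size of the graph, the edge lengths, the marginals or the dimension. This gives a polynomial-time approximation scheme for finitely supported marginals, in arbitrary dimension and at every noise level. On trees the exponent is $O(\delta^{-1}\log^2(1/\delta))$, within logarithmic factors of the exponent known for stars. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, a minor-closed class of graphs admits such a scheme exactly when its treewidth is bounded.

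## 1 Introduction

Multi-marginal Optimal Transport (OT) couples several distributions at least cost. When the cost is a sum of squared distances along the edges of a tree, it includes Wasserstein barycentres (Agueh and Carlier, 2011) and Wasserstein propagation on trees (Solomon et al., 2014). Its entropic version is the tree-structured Schrödinger Bridge (TreeSB) problem (Haasler et al., 2021; Noble et al., 2023). Howard et al. (2025) solve it by Iterative Markovian Fitting (IMF). They prove asymptotic convergence on every tree and report good results in high dimension. Their work leaves open whether the problem is computationally tractable in high dimension, and whether the tree structure is essential.

The obstacle is the unobserved vertices. If every vertex has a given finite state space, junction-tree methods take polynomial time on graphs of bounded treewidth (Fan et al., 2022; Altschuler and Boix-Adserà, 2023). An unobserved vertex, however, ranges over $\mathbb R^d$. A grid for it has exponential size, and integrating it out couples all of its neighbours. One such vertex already causes NP-hardness (Altschuler and Boix-Adserà, 2022).

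For stars, Wang and Xie (2025) obtain a $(1+1/k)$-approximation by restricting the centre to averages of $k$ input atoms. This restriction fails on general trees. On a path of $m$ unit edges joining point masses at $0$ and $1$, the optimum is $1/m$, whereas every restricted solution costs at least $1/k$. The errors at different vertices must be coordinated across the whole graph.

**Contributions** Our main result is an elimination theorem for the Dirichlet energy of a graph of bounded treewidth (Theorem 3.1). For trees we give an explicit construction whose width is optimal up to logarithmic factors (Theorem 3.2). These results yield near-optimal couplings of bounded treewidth for arbitrary marginals (Corollary 3.3), and an approximation scheme for finitely supported ones (Theorem 3.4). To our knowledge, this is the first such scheme in arbitrary dimension for general trees with unobserved vertices. A short reduction shows that bounded treewidth is the limit of tractability among minor-closed classes (Corollary 4.2).

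*Table 1: Time to reach relative error $\delta$ in arbitrary dimension, for input length $n$ and regularisation $\varepsilon$.*

| Graph | Earlier work | This paper |
|---|---|---|
| Star | $n^{O(1/\delta)}$ for $\varepsilon=0$ | included in the next row |
| Any tree | grids exponential in $d$ | $n^{O(\delta^{-1}\log^2(1/\delta))}$ for all $\varepsilon\ge0$ |
| Treewidth $t$ | grids exponential in $d$ | $n^{\exp(C_t/\delta)}$ for all $\varepsilon\ge0$ |

## 2 Background

### 2.1 Graph-structured Schrödinger bridges

A *network* is a finite connected graph $(\mathcal V,\mathcal E)$ with edge lengths $T^e>0$ and a set $\mathcal S\subset\mathcal V$ of at least two observed vertices. Put $c_e=1/T^e$. For maps into any Euclidean space, define
$$
\mathcal D(x)=\sum_{uv\in\mathcal E}c_{uv}|x_u-x_v|^2,\qquad
\Lambda(y)=\min\{\mathcal D(x):x|_{\mathcal S}=y\}.
$$
We identify a symmetric matrix $M$ with the form $M(y)=\sum_{i,j}M_{ij}\langle y_i,y_j\rangle$. Then $\Lambda$ is the Schur complement of the graph Laplacian onto $\mathcal S$, and its kernel consists of the constants.

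Let $\mu_i$, $i\in\mathcal S$, be probability measures on $\mathbb R^d$ with finite second moments. For $\varepsilon\ge0$ we study
$$
\mathrm{OPT}=\min_{\Pi:\ \Pi_i=\mu_i}F_\Lambda(\Pi),\qquad
F_M(\Pi)=\mathbb E_\Pi M(Y)+\varepsilon\,\mathrm{KL}\Big(\Pi\,\Big\Vert\bigotimes_{i\in\mathcal S}\mu_i\Big).\tag{1}
$$
We write $\Pi^*$ for a minimiser.

**Connection to TreeSB** Let $\mathbb Q$ be the Brownian reference on a tree, with volatility $\sigma$, and let $\varepsilon=2\sigma^2$. Then $\mathbb Q_{\mathcal S}\propto e^{-\Lambda/\varepsilon}$. For marginals of finite entropy, $F_\Lambda/\varepsilon$ therefore differs from $\mathrm{KL}(\cdot\Vert\mathbb Q_{\mathcal S})$ by a constant. The dynamic solution is $\Pi^*\mathbb Q_{\cdot|\mathcal S}$, where the bridges $\mathbb Q_{\cdot|\mathcal S}$ are explicit Gaussians (Howard et al., 2025). Formulation (1) also makes sense for atomic marginals.

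**Connection to Wasserstein barycentres** On a tree with $\varepsilon=0$, gluing shows that $\mathrm{OPT}$ is the minimum of $\sum_{uv}c_{uv}W_2^2(\nu_u,\nu_v)$ over measures with $\nu_i=\mu_i$ on $\mathcal S$. A star gives the barycentre problem.

### 2.2 Treewidth

A *tree decomposition* of a graph is a tree whose nodes carry sets of vertices, called bags. Every edge lies in some bag, and the bags containing a given vertex form a non-empty subtree. The width is the largest bag size minus one, and the *treewidth* is the least possible width. The treewidth of a symmetric matrix is that of the graph of its non-zero off-diagonal entries. For a star with $N$ unit edges, $\Lambda=I-\mathbf 1\mathbf 1^\top/N$ has treewidth $N-1$, although the star itself has treewidth one.

## 3 Eliminating the unobserved vertices

All proofs are in the Appendix.

### 3.1 The elimination theorem

**Definition 3.1 (Elimination).** A *$\delta$-elimination of width $K$* is a random symmetric matrix $\hat\Lambda$ indexed by $\mathcal S$ such that every realisation has treewidth at most $K$, and
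$$
\hat\Lambda\succeq\Lambda,\qquad \mathbb E\hat\Lambda\preceq(1+\delta)\Lambda .
$$

**Theorem 3.1 (Elimination for bounded treewidth).** *For every $t$ there is a constant $C_t$ such that, for all $\delta\in(0,1]$, every network of treewidth at most $t$ has a $\delta$-elimination of width $\exp(C_t/\delta)$.*

We first treat a single vector-valued boundary condition. We localise its harmonic extension to regions on which it has only one length scale. On each region, random spanning forests supply approximate values built from a few observed vertices. Interpolating these values directly would lose a constant factor in energy. The key step (Lemma A.2) interpolates at $J$ scales and makes each new error orthogonal to all earlier increments, which reduces the loss to $1+O(1/J)$. Multiplicative weights then combine the constructions for different boundary conditions.

**Theorem 3.2 (Elimination on trees).** *For $\delta\in(0,1/4]$, every tree network has a $\delta$-elimination of width $O(\delta^{-1}\log^2(1/\delta))$. For the star with $N\ge3/\delta$ unit edges and observed leaves, every $\delta$-elimination has width at least $1/(4\delta)-1$.*

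### 3.2 Near-optimal couplings

Call a coupling *Markov of width $K$* if it is obtained by conditionally independent gluing of its bag marginals along a tree decomposition of width at most $K$.

**Corollary 3.3 (Couplings of bounded width).** *Let $\hat\Lambda$ be a $\delta$-elimination of width $K$. For any $d$, any $\varepsilon\ge0$ and any marginals with finite second moments, $F_{\hat\Lambda}$ has a minimiser $\hat\Pi$ that is Markov of width $K$. It has exactly the prescribed marginals, and*
$$
\mathrm{OPT}\le F_\Lambda(\hat\Pi)\le F_{\hat\Lambda}(\hat\Pi),\qquad
\mathbb E F_{\hat\Lambda}(\hat\Pi)\le\mathrm{OPT}+\delta\,\mathbb E_{\Pi^*}\Lambda(Y).\tag{2}
$$
*If $\varepsilon>0$, then also $\mathbb E\,\mathrm{KL}(\hat\Pi\Vert\Pi^*)\le\delta\,\mathbb E_{\Pi^*}\Lambda(Y)/\varepsilon$.*

Attaching the bridges $\mathbb Q_{\cdot|\mathcal S}$ to both couplings leaves their KL divergence unchanged, so the last bound also holds on path space.

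### 3.3 Implementation

Suppose that the marginals are finitely supported and that all data, including $\varepsilon$, are rational with total bit length $n$. The dimension is part of the input.

> **Algorithm 1**
> 1. Sample $\hat\Lambda$ and its tree decomposition, using only the network.
> 2. Minimise $F_{\hat\Lambda}$ over consistent bag marginals. This is a convex program with $n^{O(K)}$ variables.
> 3. Return the glued coupling $\hat\Pi$ and its value.

The unobserved vertices are recovered from a sample of $\hat\Pi$ through the Gaussian bridge, or by harmonic extension when $\varepsilon=0$.

**Theorem 3.4 (Approximation scheme).** *Fix $t$ and $\delta\in(0,1/4]$. For networks of treewidth at most $t$, a randomised algorithm returns, with probability at least $2/3$, a coupling $\hat\Pi$ of the $\mu_i$ and a number $V$ satisfying*
$$
\mathrm{OPT}\le F_\Lambda(\hat\Pi)\le V\le(1+\delta)\,\mathrm{OPT}.
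$$
*It runs in time $n^{\exp(C_t/\delta)}$, and in time $n^{O(\delta^{-1}\log^2(1/\delta))}$ on trees.*

A running time polynomial in both $n$ and $1/\delta$ is impossible even for stars, unless $\mathrm{NP}\subseteq\mathrm{BPP}$ (Altschuler and Boix-Adserà, 2022, Theorem 1.2).

## 4 Beyond bounded treewidth

**Proposition 4.1 (Planar graphs).** *For every $\eta>0$ it is NP-hard to approximate $\mathrm{OPT}$ within a factor $|\mathcal V|^{1-\eta}$ on planar graphs. This holds with $d=2$, unit edge lengths, at most six atoms per marginal, and any $0\le\varepsilon\le|\mathcal V|^{-2}$.*

A minor-closed class of unbounded treewidth contains every planar graph (Robertson and Seymour, 1986). Together with Theorem 3.4, this gives a classification.

**Corollary 4.2 (Dichotomy).** *Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Problem (1) on a minor-closed class of graphs has a randomised polynomial-time approximation scheme if and only if the class has bounded treewidth.*

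## 5 Discussion

**Related work** Barycentres can be computed in polynomial time in fixed dimension (Altschuler and Boix-Adserà, 2021). In arbitrary dimension, Borgwardt (2022) gave a 2-approximation. The scheme of Wang and Xie (2025) is the closest predecessor of Theorem 3.4.

Theorem 3.1 is a counterpart, for the Dirichlet energy, of Steiner point removal for distances (Gupta, 2001). Spectral vertex sparsifiers (Li and Schild, 2018) approximate a Schur complement by one small graph, controlling its size rather than the treewidth of the form on the terminals. Our forms need not be Laplacians.

Several ingredients of the proofs have earlier sources. The localisation follows the Whitney method for Lipschitz extension (Lang and Schlichenmaier, 2005; Lee and Naor, 2005). Approximation through simplicial complexes, with a constant-factor loss, appears in Basso et al. (2021). Our sampling is Maurey's empirical method, and the weights in Lemma A.2 are those of the Frank–Wolfe algorithm. The thinning of older samples in Theorem 3.2 is inspired by exponential histograms (Datar et al., 2002). Section A.5 is the matrix multiplicative weights argument of Arora and Kale (2007).

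**Limitations** The running times establish tractability but are not competitive with neural solvers in practice. The algorithm requires finite supports, although Corollary 3.3 does not. The guarantee is on the relative error of the objective, so the KL bound is small only when $\delta$ is small compared with $\varepsilon/\mathbb E_{\Pi^*}\Lambda$. We prove no convergence rate for IMF itself.

**Conclusion and future work** TreeSB can be approximated to any fixed relative accuracy in polynomial time, in any dimension, and bounded treewidth is the property that makes this possible. It remains open whether the width in Theorem 3.1 can be polynomial in $1/\delta$, and whether the logarithms in Theorem 3.2 are necessary.

## References

- M. Agueh and G. Carlier (2011). Barycenters in the Wasserstein space. *SIAM J. Math. Anal.*
- J. Altschuler and E. Boix-Adserà (2021). Wasserstein barycenters can be computed in polynomial time in fixed dimension. *JMLR*.
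- J. Altschuler and E. Boix-Adserà (2022). Wasserstein barycenters are NP-hard to compute. *SIAM J. Math. Data Sci.*
- J. Altschuler and E. Boix-Adserà (2023). Polynomial-time algorithms for multimarginal optimal transport problems with structure. *Math. Program.*
- S. Arora and S. Kale (2007). A combinatorial, primal-dual approach to semidefinite programs. *STOC*.
- G. Basso, S. Wenger and R. Young (2021). Undistorted fillings in subsets of metric spaces. arXiv:2112.11905.
- S. Borgwardt (2022). An LP-based, strongly-polynomial 2-approximation algorithm for sparse Wasserstein barycenters. *Operational Research*.
- I. Csiszár (1975). I-divergence geometry of probability distributions and minimization problems. *Ann. Probab.*
- M. Datar, A. Gionis, P. Indyk and R. Motwani (2002). Maintaining stream statistics over sliding windows. *SIAM J. Comput.*
- J. Fan, I. Haasler, J. Karlsson and Y. Chen (2022). On the complexity of the optimal transport problem with graph-structured cost. *AISTATS*.
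- A. Filtser (2024). On sparse covers of minor free graphs, low dimensional metric embeddings, and other applications. arXiv:2401.14060.
- M. Garey, D. Johnson and L. Stockmeyer (1976). Some simplified NP-complete graph problems. *Theoret. Comput. Sci.*
- M. Grötschel, L. Lovász and A. Schrijver (1988). *Geometric Algorithms and Combinatorial Optimization*. Springer.
- A. Gupta (2001). Steiner points in tree metrics don't (really) help. *SODA*.
- I. Haasler, A. Ringh, Y. Chen and J. Karlsson (2021). Multimarginal optimal transport with a tree-structured cost and the Schrödinger bridge problem. *SIAM J. Control Optim.*
- S. Howard, P. Potaptchik and G. Deligiannidis (2025). Schrödinger bridge matching for tree-structured costs and entropic Wasserstein barycentres. *NeurIPS*. arXiv:2506.17197.
- U. Lang and T. Schlichenmaier (2005). Nagata dimension, quasisymmetric embeddings, and Lipschitz extensions. *IMRN*.
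- J. Lee and A. Naor (2005). Extending Lipschitz functions via random metric partitions. *Invent. Math.*
- H. Li and A. Schild (2018). Spectral subspace sparsification. arXiv:1810.03224.
- M. Noble, V. De Bortoli, A. Doucet and A. Durmus (2023). Tree-based diffusion Schrödinger bridge with applications to Wasserstein barycenters. *NeurIPS*.
- N. Robertson and P. Seymour (1986). Graph minors V: Excluding a planar graph. *J. Combin. Theory B*.
- J. Solomon, R. Rustamov, L. Guibas and A. Butscher (2014). Wasserstein propagation for semi-supervised learning. *ICML*.
- J. Wang and W. Xie (2025). Closing the gap: Efficient algorithms for discrete Wasserstein barycenters. arXiv:2511.04607.
- D. Wilson (1996). Generating random spanning trees more quickly than the cover time. *STOC*.

---

# Appendix

Section A.1 states two tools from the literature. Section A.2 proves Theorem 3.2 and can be read independently. Sections A.3–A.5 prove Theorem 3.1. Section A.6 derives the statements about couplings and running times, and Section A.7 proves hardness.

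## A Proofs

The letter $C$ denotes a constant that may change between lines. It is absolute in Section A.2 and depends only on $t$ elsewhere.

### A.1 Covers and forests

A graph of treewidth at most $t$ has no $K_{t+2}$ minor. By Filtser (2024, Theorem 1), there are therefore $\beta,q\ge1$, depending only on $t$, with the following property. For any non-negative edge lengths and any $r>0$, one can construct in expected polynomial time a family $\mathcal U$ of connected vertex sets, called clusters, such that:

- each cluster has diameter at most $\beta r$;
- each closed ball $B(v,r)$ lies in some cluster;
- each vertex lies in at most $q$ clusters.

Distances are shortest-path distances, and a disconnected graph is treated component by component. We call $\mathcal U$ a *cover at scale $r$*.

**Lemma A.1 (Partition of unity).** *Put $L=8q$. A cover at scale $r$ admits functions $\chi_U\ge0$ with $\sum_U\chi_U=1$ such that*
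$$
\chi_U(v)>0\ \Longrightarrow\ B(v,r/2)\subset U,\qquad
\sum_U|\chi_U(u)-\chi_U(v)|\le \frac{L\,\mathrm{dist}(u,v)}r .
$$

*Proof.* The functions $\min\{1,(2\,\mathrm{dist}(v,U^c)/r-1)_+\}$ are $2/r$-Lipschitz and have the stated support property. At each vertex at most $q$ of them are non-zero, and one of them equals $1$. Divide them by their sum. ∎

The second tool is the matrix-forest theorem, which follows from Wilson (1996). Take a finite graph with edge weights $c_e\ge0$ and vertex weights $\kappa_v>0$. Sample a rooted spanning forest with probability proportional to the product of its edge weights and the $\kappa$-weights of its roots. Let $\omega(v)$ be the root of the tree containing $v$. For any data $\bar y$, the unique minimiser of $\sum c_{uv}|f_u-f_v|^2+\sum\kappa_v|f_v-\bar y_v|^2$ is
$$
f_v=\mathbb E\,\bar y_{\omega(v)}.\tag{3}
$$

### A.2 Proof of Theorem 3.2

Repeatedly delete unobserved leaves, and then cut the tree at its observed vertices. The form $\Lambda$ is the sum of the forms of the pieces. Tree decompositions for the pieces can be joined at their shared vertices without increasing the width, and a piece consisting of one edge needs no change. We may thus assume that $\mathcal S$ is the set of leaves, and root the tree at an unobserved vertex $o$. It suffices to consider scalar $y$ and $\delta=2^{-p}$ with $p\ge2$, and to obtain the factor $1+C\delta$.

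**Step 1: a martingale formula for $\Lambda$.** Put $\gamma_i=\infty$ at the leaves. Writing $v\to w$ when $w$ is a child of $v$, define
$$
\tilde\gamma_w=(T^{vw}+1/\gamma_w)^{-1},\qquad \gamma_v=\sum_{w:\,v\to w}\tilde\gamma_w .
$$
Descend from $o$, moving from $v$ to $w$ with probability $\tilde\gamma_w/\gamma_v$. Let $\pi(w)$ be the probability of visiting $w$, and let $m_w$ be the $\pi$-mean of $y$ over the leaves below $w$.

By induction from the leaves, the least energy below $v$ given $x_v=\xi$ is $\gamma_v|\xi-m_v|^2$ plus the sum of $\tilde\gamma_w|m_w-m_{v'}|^2$ over the edges $v'\to w$ below $v$.

Define a clock by $\tau_o=0$ and $\tau_w=\tau_v+\log(\gamma_w/\tilde\gamma_w)$, so that the leaves have clock $\infty$. Induction from the root gives $\tilde\gamma_w=\gamma_oe^{\tau_v}\pi(w)$ for $v\to w$. Therefore
$$
\Lambda(y)=\gamma_o\sum_{v\to w}e^{\tau_v}\pi(w)|m_w-m_v|^2.\tag{4}
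$$

For $\tau\in\mathbb R$ and a leaf $i$, let $v_\tau(i)$ be the first vertex on the path from $o$ to $i$ whose clock exceeds $\tau$. Call $f_\tau(i)$ *adapted* if it depends on $i$ only through $v_\tau(i)$. The process $m_\tau(i)=m_{v_\tau(i)}$ is a martingale under $\pi$, and it equals $y_i$ for large $\tau$. Set
$$
\|f\|^2=\gamma_o\int_{\mathbb R}e^\tau\sum_{i\in\mathcal S}\pi(i)|f_\tau(i)|^2\,d\tau .
$$
A change of variables gives $\|f_{\cdot-a}\|=e^{a/2}\|f\|$. Formula (4) and orthogonality of martingale increments give, for $a\ge0$,
$$
\|y-m\|^2=\Lambda(y),\qquad \|m_{\cdot-a}-m\|^2=(e^a-1)\Lambda(y).\tag{5}
$$

Let $x$ be adapted, bounded and $C^1$ in $\tau$ with bounded derivative, and suppose that $x_\tau=y$ for large $\tau$. Put $u=x+\dot x$, which is also adapted. Then
$$
e^\tau|y-u|^2=e^\tau|\dot x|^2+\tfrac{d}{d\tau}\big(e^\tau|y-x|^2\big).
$$
Integrate this identity. Since $y-m$ is orthogonal to adapted processes,
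$$
\|\dot x\|^2=\|y-u\|^2=\Lambda(y)+\|u-m\|^2.\tag{6}
$$
We shall construct a random $x$ that is linear in $y$, and define $\hat\Lambda(y)=\|\dot x\|^2$. By (6), $\hat\Lambda\succeq\Lambda$.

**Step 2: the construction.** Let $k=(p+1)/\delta$ and $b=1+\log(1/\delta)$. For $0\le j\le p$, put $b_j=2^j\delta$ and $h_j=b_j/k$. For $a\ge0$ define
$$
\psi_j(a)=\min\{1,a/b_j\}-\min\{1,a/b_{j+1}\}\quad(j<p),\qquad
\psi_p(a)=\min\{1,a,b-a\}_+,
$$
and extend these functions by zero to $a<0$. Their sum is $\psi(a)=\min\{1,a/\delta,b-a\}_+$. We have $|\psi_j'|\le1/b_j$. The support of $\psi_j$ is $[0,2b_j]$ for $j<p$ and $[0,b]$ for $j=p$.

Let $Z=\int e^{-a}\psi(a)\,da$, which is at least $1/3$, and put
$$
\phi_j(a)=e^{-a}\psi_j(a)/Z,\qquad g_j(a)=\phi_j(a)+\phi_j'(a)=e^{-a}\psi_j'(a)/Z.
$$
The sum $g=\sum_jg_j$ has integral $1$, and $\int|g_j(a)|e^{a/2}da\le C$. Thus convolution with $g_j$ has norm at most $C$ for $\|\cdot\|$.

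Independently for each $j$ and each $c\in\mathbb Z/k\mathbb Z$, let every unobserved vertex independently choose a child with the descent probabilities. Let $\lambda_{j,c}(v)$ be the leaf reached from $v$ by following these choices. For $l\in\mathbb Z$ and $s\in[lh_j,(l+1)h_j)$, let $z^j_s(i)$ be the value of $y$ at the leaf
$$
\lambda_{j,\;l\bmod k}\big(v_{lh_j}(i)\big).
$$
Define $x=\sum_j\phi_j*z^j$. It satisfies the conditions for (6), and $u=\sum_jg_j*z^j$.

**Step 3: bias.** The function $g$ is supported on $[0,\delta]\cup[b-1,b]$. By (5),
$$
\|g*m-m\|\le\Lambda(y)^{1/2}\int|g(a)|\sqrt{e^a-1}\,da\le C\sqrt{\delta\Lambda(y)}.
$$
On $[lh_j,(l+1)h_j)$ we have $\mathbb Ez^j_s=m_{lh_j}$. Hence
$$
\|\mathbb Ez^j-m\|^2\le\|m_{\cdot-h_j}-m\|^2\le2h_j\Lambda(y).
$$
Since $\sum_j\sqrt{h_j}\le C/\sqrt k$, it follows that $\|\mathbb Eu-m\|^2\le C\delta\Lambda(y)$.

**Step 4: variance.** Put $\zeta^j=z^j-\mathbb Ez^j$. The leaf $\lambda_{j,c}(v)$ has the law $\pi$ conditioned on lying below $v$. Therefore
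$$
\mathbb E\|\zeta^j\|^2=\|y-\mathbb Ez^j\|^2\le C\Lambda(y).
$$
Let $E_{j,c}$ be the union of the intervals $[lh_j,(l+1)h_j)$ with $l\equiv c\pmod k$, and put $\zeta^{j,c}=\mathbf 1_{E_{j,c}}\zeta^j$. These processes are independent and centred.

The set $E_{j,c}$ occupies a fraction $1/k$ of every interval of length $b_j$. The bounds on $\psi_j'$ then give
$$
\sup_\tau\int|g_j(a)|e^{a/2}\,\mathbf 1_{E_{j,c}}(\tau-a)\,da\le C/k .
$$
By Cauchy–Schwarz,
$$
e^\tau|(g_j*\zeta^{j,c})_\tau|^2\le\frac Ck\int|g_j(a)|e^{a/2}\,e^{\tau-a}|\zeta^{j,c}_{\tau-a}|^2\,da .
$$
Integrating, and summing over the independent terms,
$$
\mathbb E\|u-\mathbb Eu\|^2\le\frac Ck\sum_{j}\mathbb E\|\zeta^j\|^2\le\frac{C(p+1)}k\Lambda(y)=C\delta\Lambda(y).
$$
With (6) and Step 3, this proves $\mathbb E\hat\Lambda\preceq(1+C\delta)\Lambda$.

**Step 5: width.** To the point $(\tau,v_\tau(i))$ attach the bag consisting of:

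- the *current* leaves $\lambda_{j,c}(v_\tau(i))$, for all $j$ and $c$;
- for each $j$, the leaves used by $z^j_s(i)$ with $\tau-s\in\operatorname{supp}\psi_j$.

This bag has $O(kp)$ elements and contains every leaf on which $\dot x_\tau(i)$ depends. The bags are constant for $\tau<0$ and for large $\tau$, and they change finitely often in between. The intervals on which both $v_\tau(i)$ and the bag are constant therefore form a finite tree.

A leaf that is current at some point remains current along the rest of the path towards that leaf. A leaf sampled at time $lh_j$ is current at that time. Along any branch, it then stays in the bag until its sampling interval leaves the window of $\psi_j$. So the bags containing a given leaf are connected. We obtain a tree decomposition of $\hat\Lambda$ of width $O(kp)=O(\delta^{-1}\log^2(1/\delta))$.

**Step 6: the lower bound.** Let $\Lambda=I-\mathbf 1\mathbf 1^\top/N$, and suppose there is a $\delta$-elimination with $K+1<1/(4\delta)\le N/12$. Definition 3.1 forces $\hat\Lambda\mathbf 1=0$ almost surely. Thus $\hat\Lambda-\Lambda$ is the Gram matrix of vectors $w_i$ that sum to zero.

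A graph of treewidth at most $K$ has a separator $X$ of at most $K+1$ vertices whose complement splits into non-adjacent sets $P,Q$ of size at most $2N/3$. Here $|P|,|Q|\ge N/4$. Write $w_P=\sum_{i\in P}w_i$, and similarly for $Q$ and $X$. Then
$$
(K+1)\operatorname{tr}(\hat\Lambda-\Lambda)\ge|w_X|^2=|w_P+w_Q|^2\ge4\langle w_P,w_Q\rangle=\frac{4|P||Q|}N\ge\frac N4 .
$$
So the trace exceeds $\delta N$ almost surely. Its mean is at most $\delta(N-1)$, a contradiction. ∎

### A.3 Interpolation with almost no loss

Let $x$ map the vertices of a graph of treewidth at most $t$ into a Euclidean space. Give the edge $uv$ the length $|x_u-x_v|$. Fix $r>0$ and $J\in\mathbb N$. For $1\le j\le J$, take a cover $\mathcal U_j$ at scale $r_j=r(2\beta)^{-j}$, together with its partition of unity. Clusters at different levels are regarded as distinct. Choose a base vertex $v_A$ in each cluster $A$. In this section $\|\cdot\|$ denotes the $L^2$ norm of a random vector.

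**Lemma A.2 (Interpolation).** *Let $z_A$ be random points, with any joint law, such that $\|z_A-x_{v_A}\|\le r_J$. There is a random map $f$ such that each $f_v$ lies in the affine hull of $\{z_A:A\ni v\}$ and, for every vertex $v$ and edge $uv$,*
$$
\|f_v-x_v\|\le r,\qquad \|f_u-f_v\|\le(1+C/J)\,|x_u-x_v| .
$$

*Proof.* For $A\in\mathcal U_j$, let $\mathrm{anc}(A)$ be the set of clusters at levels $l<j$ that contain $A$. Let $P_A$ be the orthogonal projection onto
$$
W_A=\operatorname{span}\{z_B-z_{B'}:B,B'\in\mathrm{anc}(A)\}.
$$
Put $w_j=j(j+1)/2$ and define
$$
g^j_v=\sum_{A\in\mathcal U_j}\chi_A(v)\big[z_A+P_A(x_v-z_A)\big],\qquad
f=\frac1{w_J}\sum_{j=1}^Jj\,g^j .
$$
The affine hull property is immediate. For $v\in A\in\mathcal U_j$ we have $\|z_A-x_v\|\le r_J+\beta r_j\le2\beta r_j$. Moreover,
$$
g^j_v-x_v=\sum_{A\in\mathcal U_j}\chi_A(v)(I-P_A)(z_A-x_v).\tag{7}
$$
Hence $\|g^j_v-x_v\|\le2\beta r_j\le r$, which proves the first estimate.

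Fix an edge $uv$. Write $\xi=x_u-x_v$, $\ell=|\xi|$ and $a_j=g^j_u-g^j_v$. Call level $j$ *coarse* if $r_j\ge2\ell$. The coarse levels form an initial segment. Call a cluster *active* if its $\chi$ is positive at $u$ or at $v$.

At a coarse level, every active cluster contains both endpoints, and
$$
a_j=\sum_A\chi_A(v)P_A\xi+\sum_A\big(\chi_A(u)-\chi_A(v)\big)(I-P_A)(z_A-x_u).
$$
Thus $\|a_j\|\le C_0\ell$, where $C_0=1+2\beta L$.

Now let $l<j$ be coarse, and let $B\in\mathcal U_l$ and $A\in\mathcal U_j$ be active. The cluster $B$ contains the ball of radius $r_l/2$ around one endpoint. The cluster $A$ contains that endpoint and has diameter at most $\beta r_j\le r_l/2$. So $A\subset B$, and $\{B\}\cup\mathrm{anc}(B)\subset\mathrm{anc}(A)$.

It follows that $g^l_u$ and $g^l_v$ both lie in the affine hull of $\{z_{B'}:B'\in\mathrm{anc}(A)\}$. Hence $a_l\in W_A$ for every active $A\in\mathcal U_j$. By (7), $a_j-\xi$ is a sum of vectors from the spaces $W_A^\perp$ of these clusters. In every realisation, therefore,
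$$
\langle a_j-\xi,a_l\rangle=0.\tag{8}
$$

Put $S_j=\sum_{l\le j}l\,a_l$. At a coarse level, (8) gives
$$
\|S_j\|^2=\|S_{j-1}\|^2+2j\,\mathbb E\langle S_{j-1},\xi\rangle+j^2\|a_j\|^2
\le(\|S_{j-1}\|+j\ell)^2+C_0^2j^2\ell^2 .
$$
Since $2w_j\ge j^2$, induction yields $\|S_j\|\le(w_j+C_0^2j)\ell$ for all coarse $j$.

At the remaining levels, (7) gives $\|a_j\|\le\ell+4\beta r_j$, and their scales $r_j$ sum to at most $4\ell$. Thus
$$
\|S_J\|\le\big(w_J+C_0^2J+16\beta J\big)\ell .
$$
Dividing by $w_J\ge J^2/2$ proves the second estimate. ∎

### A.4 A single boundary condition

**Proposition A.3.** *Consider a network of treewidth at most $t$. Let $\delta\in(0,1]$, and let $y$ be a Euclidean-valued boundary condition with $\Lambda(y)>0$. There is a random matrix $\hat\Lambda\succeq\Lambda$, with $\hat\Lambda\mathbf 1=0$ and treewidth at most $\exp(C/\delta)$, such that*
$$
\mathbb E\hat\Lambda(y)\le(1+C\delta)\Lambda(y).
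$$

*Proof.* We may assume $t\ge2$. Subdivide each edge into $\lceil1/\delta\rceil$ equal parts by adding unobserved vertices. This preserves $\Lambda$ and the treewidth bound. We work on the subdivided network throughout.

**Step 1: a local scale.** Let $x$ be the harmonic extension of $y$, and put $\ell_{uv}=|x_u-x_v|$. Let $\rho_v$ be the distance from $v$ to $\mathcal S$ for the edge lengths $\ell$. A shortest-path forest rooted at $\mathcal S$ assigns to each $v$ a nearest observed vertex $\iota(v)$. Each cell $\iota^{-1}(i)$ is connected and contains $i$. Put $\bar y_v=y_{\iota(v)}$, so that $|x_v-\bar y_v|\le\rho_v$.

Let $\mathcal V'=\{v:\rho_v>0\}$. Call an edge $uv$ *good* if $u,v\in\mathcal V'$ and $\ell_{uv}\le\min(\rho_u,\rho_v)$, and *bad* otherwise. On a bad edge,
$$
\min(\rho_u,\rho_v)\le\ell_{uv},\qquad\max(\rho_u,\rho_v)\le2\ell_{uv},\qquad|\bar y_u-\bar y_v|\le4\ell_{uv}.\tag{9}
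$$
The map $x$ is affine along each original edge. Hence a piece with $\ell>0$ whose endpoints are both new vertices is good. Only the two end pieces can be bad and carry energy, so
$$
\sum_{e\text{ bad}}c_e\ell_e^2\le2\delta\Lambda(y).\tag{10}
$$

Consider the graph of good edges on $\mathcal V'$, with lengths $\theta_{uv}=\ell_{uv}/\min(\rho_u,\rho_v)\le1$. Take a cover $\mathcal U$ of it at scale $D=L/\delta$, with partition of unity $\chi$. Since $D\ge2$, a good edge with an endpoint in the support of $\chi_U$ lies inside $U$.

Let $\rho_U$ be the minimum of $\rho$ on $U$, attained at $o_U$. Across a good edge $e$, $\log\rho$ changes by at most $\theta_e$. Any $v\in U$ is joined to $o_U$ by a path of $\theta$-length at most $\beta D$. On this path $\rho\le e^{\beta D}\rho_U$, so its $\ell$-length is at most $\beta De^{\beta D}\rho_U$. Therefore
$$
|\bar y_v-x_{o_U}|\le R\rho_U\quad\text{for all }v\in U,\qquad R=e^{2\beta D}.\tag{11}
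$$

**Step 2: local problems.** For $v\in\mathcal V'$ define
$$
\kappa_v=\delta\sum_{\text{good }e\ni v}c_e\theta_e^2+3\sum_{\text{bad }e\ni v}c_e+\frac{\delta\Lambda(y)}{|\mathcal V'|\rho_v^2}>0 .
$$
On a good edge, $\theta_{uv}^2(\rho_u^2+\rho_v^2)\le5\ell_{uv}^2$. Together with (9) and (10), this gives
$$
\sum_{v\in\mathcal V'}\kappa_v\rho_v^2\le(5+30+1)\delta\Lambda(y).\tag{12}
$$
Write $\bar\chi_U(uv)=(\chi_U(u)+\chi_U(v))/2$. For maps $f$ on $U$, set
$$
\mathcal D_U(f)=\sum_{\text{good }uv\subset U}c_{uv}\bar\chi_U(uv)|f_u-f_v|^2+\sum_{v\in U}\kappa_v|f_v-\bar y_v|^2 .
$$
Let $x^U$ minimise $\mathcal D_U$. By (12),
$$
\sum_U\mathcal D_U(x^U)\le\sum_U\mathcal D_U(x)\le(1+36q\delta)\Lambda(y).\tag{13}
$$

Given any maps $f^U$ on the clusters, define $\hat x_v=\sum_U\chi_U(v)f^U_v$ on $\mathcal V'$ and $\hat x_v=\bar y_v$ elsewhere. Then $\hat x=y$ on $\mathcal S$. We claim that
$$
\mathcal D(\hat x)\le(1+\delta)\sum_U\mathcal D_U(f^U)+96\delta\Lambda(y).\tag{14}
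$$

On a good edge, using $\sum_U(\chi_U(u)-\chi_U(v))=0$,
$$
\hat x_u-\hat x_v=\sum_U\bar\chi_U(uv)(f^U_u-f^U_v)
+\sum_U\big(\chi_U(u)-\chi_U(v)\big)\frac{(f^U_u-\bar y_u)+(f^U_v-\bar y_v)}2 .
$$
The first sum is a convex combination. By Lemma A.1 and $D=L/\delta$, the squared norm of the second is at most
$$
\delta^2\theta_{uv}^2\sum_{U\ni u,v}\big(|f^U_u-\bar y_u|^2+|f^U_v-\bar y_v|^2\big).
$$
Combine the two with $|a+b|^2\le(1+\delta)(|a|^2+|b|^2/\delta)$.

On a bad edge, (9) and convexity give
$$
|\hat x_u-\hat x_v|^2\le3\sum_{U\ni u}|f^U_u-\bar y_u|^2+3\sum_{U\ni v}|f^U_v-\bar y_v|^2+48\ell_{uv}^2 .
$$
Multiply each edge estimate by $c_{uv}$ and sum. The vertex terms are covered by the first two parts of $\kappa_v$, and (10) bounds the remainder. This proves (14).

**Step 3: sampling.** Set $J=\lceil1/\delta\rceil$ and
$$
k=\big\lceil R^2\delta^{-2}(2\beta)^{2J}\big\rceil\le\exp(C/\delta).
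$$
For each $U$, take the covers of Section A.3 for the map $x^U$ on the good edges inside $U$, with $r=\delta\rho_U$. Then sample $k$ independent rooted forests for the weights of $\mathcal D_U$, with root maps $\omega^U_1,\dots,\omega^U_k$. For each cluster $A$ of these covers, put
$$
z_A=\frac1k\sum_{a=1}^k\bar y_{\omega^U_a(v_A)} .
$$
By (3), $z_A$ has mean $x^U_{v_A}$. By (11), its variance is at most $R^2\rho_U^2/k\le r_J^2$. So Lemma A.2 applies. Let $f^U$ be the map it provides.

Since $\mathbb E|f^U_v-x^U_v|^2\le\delta^2\rho_v^2$, we have
$$
\mathbb E|f^U_v-\bar y_v|^2\le(1+\delta)|x^U_v-\bar y_v|^2+2\delta\rho_v^2 .
$$
Together with the edge estimate of Lemma A.2, this gives
$$
\mathbb E\,\mathcal D_U(f^U)\le(1+C\delta)\mathcal D_U(x^U)+2\delta\sum_{v\in U}\kappa_v\rho_v^2 .
$$
Now (12)–(14) yield $\mathbb E\,\mathcal D(\hat x)\le(1+C\delta)\Lambda(y)$.

**Step 4: the matrix and its width.** For a vertex $v$, let $I_v\subset\mathcal S$ consist of:

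- the vertex $\iota(v)$;
- the vertices $\iota(\omega_a^U(v))$, for $U\ni v$ and $a\le k$;
- the vertices $\iota(\omega_a^U(v_A))$, for $U\ni v$, $a\le k$, and clusters $A\ni v$ of the $J$ covers of $U$.

Then $|I_v|\le1+qk(1+qJ)$, and $\hat x_v$ lies in the affine hull of $\{y_i:i\in I_v\}$.

For each $i$, the set $\{v:i\in I_v\}$ is connected. Indeed, it is the union of the connected cell $\iota^{-1}(i)$, the forest trees rooted in that cell, and connected clusters $A$ whose base vertices lie in those trees.

Choose a $\mathcal V\times\mathcal S$ matrix $H$ with $Hy=\hat x$, whose row $v$ is supported in $I_v$ and sums to one. For $i\in\mathcal S$, take row $i$ to be the $i$th unit vector. Define
$$
\hat\Lambda(y')=\mathcal D(Hy').
$$
Since $Hy'$ extends $y'$ for every $y'$, we have $\hat\Lambda\succeq\Lambda$. Also $\hat\Lambda\mathbf 1=0$ and $\hat\Lambda(y)=\mathcal D(\hat x)$.

If $\hat\Lambda_{ij}\ne0$, then $i,j\in I_u\cup I_v$ for some edge $uv$. Take a tree decomposition of the network of width at most $t$, and replace each bag $B$ by $\bigcup_{v\in B}I_v$. The bags meeting a connected vertex set form a subtree. The result is therefore a tree decomposition of $\hat\Lambda$, with bags of size at most $(t+1)\max_v|I_v|\le\exp(C/\delta)$. ∎

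### A.5 Proof of Theorem 3.1

Let $N=|\mathcal S|-1$, and choose an $\mathcal S\times N$ matrix $Z$ with $Z^\top\Lambda Z=I$. Given a positive definite $N\times N$ matrix $W$, apply Proposition A.3 with $y$ equal to the rows of $ZW^{1/2}$. Put $M=Z^\top(\hat\Lambda-\Lambda)Z\succeq0$. Then
$$
\Lambda(y)=\operatorname{tr}W,\qquad\hat\Lambda(y)-\Lambda(y)=\operatorname{tr}(MW).
$$
Let $\alpha=2C\delta$, with $C$ from that proposition. By Markov's inequality, $\operatorname{tr}(MW)\le\alpha\operatorname{tr}W$ with probability at least $1/2$. We resample until this holds.

Set $\eta=1/(2\alpha N)$ and $m=\lceil N\log N\rceil+1$. We construct $\hat\Lambda_s$ and $M_s$ successively for $s=1,\dots,m$. Define
$$
\Phi_s=\operatorname{tr}\exp\Big(\eta\sum_{l\le s}M_l\Big),\qquad
W_s=\Phi_{s-1}^{-1}\exp\Big(\eta\sum_{l<s}M_l\Big).
$$
In round $s$, use $W=W_s+I/N$, which has trace $2$. This gives $\operatorname{tr}(M_sW_s)\le2\alpha$ and $0\preceq\eta M_s\preceq I$. In particular, $e^{\eta M_s}\preceq I+2\eta M_s$.

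The Golden–Thompson inequality now yields $\Phi_s\le(1+4\eta\alpha)\Phi_{s-1}$. Since $\Phi_0=N$,
$$
\lambda_{\max}\Big(\frac1m\sum_{s=1}^mM_s\Big)\le\frac{\log N}{\eta m}+4\alpha\le6\alpha .
$$
All the forms annihilate $\mathbf 1$, and the columns of $Z$ together with $\mathbf 1$ span $\mathbb R^{\mathcal S}$. Hence
$$
\frac1m\sum_{s=1}^m\hat\Lambda_s\preceq(1+6\alpha)\Lambda .
$$
Choosing $s$ uniformly and rescaling $\delta$ proves the theorem. ∎

### A.6 Couplings and running time

**Proof of Corollary 3.3.** The set of couplings is compact in $W_2$. Quadratic costs are continuous on it and KL is lower semicontinuous, so minimisers exist.

Regluing the bag marginals of a coupling preserves $\mathbb E_\Pi\hat\Lambda(Y)$, because every interacting pair shares a bag. By the chain rule and convexity, it does not increase the KL term. A minimiser can thus be taken Markov of width $K$.

The first part of (2) follows from $\hat\Lambda\succeq\Lambda$. For the second, take expectations in $F_{\hat\Lambda}(\hat\Pi)\le F_{\hat\Lambda}(\Pi^*)$.

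If $\varepsilon>0$, then $F_\Lambda/\varepsilon$ is, up to a constant, the KL divergence from the probability measure proportional to $e^{-\Lambda/\varepsilon}\bigotimes_i\mu_i$. The Pythagorean inequality on convex sets (Csiszár, 1975) gives $\varepsilon\,\mathrm{KL}(\hat\Pi\Vert\Pi^*)\le F_\Lambda(\hat\Pi)-\mathrm{OPT}$. The last claim follows from (2). ∎

**Proof of Theorem 3.4.** Suppose first that all marginals are equal, and that either they are point masses or $\varepsilon=0$. Then the diagonal coupling has value zero and we return it.

In every other case $\mathrm{OPT}\ge2^{-\mathrm{poly}(n)}$. Indeed, $\Lambda\ge2^{-\mathrm{poly}(n)}$ on non-constant tuples of atoms. If two marginals differ, every coupling gives these tuples mass at least $2^{-\mathrm{poly}(n)}$. Otherwise $\varepsilon>0$ and the product measure gives them such a mass. Pinsker's inequality then bounds either the cost or the KL term from below. It therefore suffices to work to additive accuracy $\delta\,2^{-\mathrm{poly}(n)}$.

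*Solving the reduced problem.* Root the tree decomposition. For a bag $B$, let $B^-$ be its intersection with its parent, taken to be empty at the root. The KL term of a glued coupling with bag marginals $p_B$ is
$$
\sum_B\mathrm{KL}\Big(p_B\,\Big\Vert\,p_{B^-}\otimes\bigotimes_{i\in B\setminus B^-}\mu_i\Big),
$$
which is jointly convex in these marginals. The cost is linear in them. The constraints define a rational polytope in $n^{O(K)}$ variables, with the product coupling in its relative interior. The ellipsoid method (Grötschel et al., 1988) finds a feasible point of the required accuracy in time $n^{O(K)}$.

*Sampling the elimination.* We described the constructions over the reals. The following changes make them polynomial in bit complexity for fixed $t$ and $\delta$, and affect only constants.

1. In Section A.2, round the finite clocks up to multiples of $\delta$. This increases the right side of (4) by a factor of at most $e^\delta$. Steps 1–5 use only that expression and the monotonicity of the clocks. The entries of $\hat\Lambda$ are then elementary integrals with polynomially many pieces on the relevant time range, and can be evaluated to the required accuracy.
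2. In Sections A.3 and A.4, round each non-zero edge length up to a power of two. The estimates need only that the length of $uv$ lies between $|x_u-x_v|$ and $2|x_u-x_v|$. Everything else is rational linear algebra, shortest paths, tree decompositions of fixed width, and the cover construction. Forests can be sampled edge by edge using matrix-tree determinants.
3. In Section A.5, use a rational $Z$ with $I\preceq Z^\top\Lambda Z\preceq4I$. Replace $W^{1/2}$ by a rational $Y$ with $W\preceq YY^\top\preceq2W$. The spectrum of $W$ lies in $[1/N,2]$, so bit lengths do not grow from round to round.

Finally, use a $(\delta/10)$-elimination. By (2) and Markov's inequality, the reduced optimum exceeds $(1+\delta/2)\mathrm{OPT}$ with probability at most $1/5$. Stopping the sampler at ten times its expected-time bound adds at most $1/10$ to the failure probability. Take $V$ to be the computed value of $F_{\hat\Lambda}(\hat\Pi)$, rounded up. The widths in Theorems 3.1 and 3.2 give the stated running times. ∎

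### A.7 Proof of Proposition 4.1

Deciding whether a connected planar graph is 3-colourable is NP-complete (Garey et al., 1976). Take such a graph with $m\ge1$ edges. Orient each edge and replace it by a path of $3k$ unit edges. All vertices are observed. The new graph is planar and has at most $4km$ vertices.

For each ordered pair $a\ne b$ in $\{1,2,3\}$, consider the polygonal curve
$$
(a,0)\to(a,b)\to(0,b)\to(b,0),
$$
with each segment traversed in $k$ equal steps. At the $l$th vertex of a path, prescribe the law of the $l$th point of this curve when $(a,b)$ is uniform on the six pairs. Both ends receive the uniform law on $\{(1,0),(2,0),(3,0)\}$, so the prescriptions agree at the original vertices.

Suppose the graph is 3-colourable. Permute the colours uniformly at random, and follow the corresponding curve along each path. This coupling has the prescribed marginals and costs at most $36m/k$. Its KL term is at most $|\mathcal V|\log6$. Hence $\mathrm{OPT}\le37m/k$ whenever $\varepsilon\le|\mathcal V|^{-2}$.

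Suppose instead that some tuple of atoms costs less than $1/2$. Then every step has length less than $1/\sqrt2$. On the three parts of a path, respectively, the first coordinate, the second coordinate and their sum are integers. Each changes by less than one per step, and so is constant on its part. A path starting at $(a,0)$ must therefore end at $(b,0)$ with $b\ne a$, which gives a proper colouring. Thus $\mathrm{OPT}\ge1/2$ if the graph is not 3-colourable.

The gap between the two cases is at least $k/(74m)$. For $\eta\le1$ and $k=(300m^2)^{\lceil1/\eta\rceil}$, it exceeds $|\mathcal V|^{1-\eta}$, and the reduction has polynomial size. ∎
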